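\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\acc}{\operatorname{acc}^*}

\title{\LARGE \bf The Best Superlinear Rate of High-Dimensional Distributed Optimization over Rate-Limited Balanced Digraphs, Within a Factor of Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this paper, the best superlinear rate per communication round that a network with finite link rates can support is determined within a factor of four. The network is any fixed, known, strongly connected balanced digraph with integer weights, and each unit of weight carries $b$ bits per round. The local objectives are smooth and strongly convex on $\mathbb{R}^d$ and have Lipschitz Hessians. Suppose that $\max\{1,d^2\log d/b\}\ll k\ll d$, and that $b\ll d^2$ unless the objectives are quadratic. Then the best $k$-round protocol obtains between $1/4-o(1)$ and $1+o(1)$ times $\Phi\,bk^2/d^2$ correct bits of the minimizer. Here $\Phi$ is the infimum, over sequences of sets of agents, of their total cut weight divided by the length of the shortest walk that visits them in order. The converse holds for all randomized protocols, and its constant is attained on trees with equal links. Moreover, it is NP-hard to approximate the rate coefficient of a given network within any constant factor.
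\end{abstract}

\section{INTRODUCTION}
In distributed optimization, a group of agents minimizes a sum of private objective functions by exchanging messages with neighbors. Such problems arise in estimation, resource allocation, power systems and learning. Communication is often the scarce resource. It is limited in two ways: a message moves one link per round, and a link carries finitely many bits per round.

First-order methods such as \cite{Nedic} use short messages, while Newton-type methods \cite{Varagnolo,DAN,Hu} exchange Hessian information in order to take fewer iterations. Building on \cite{ZhangWang}, Guo et al.\ \cite{Guo} derived from an optimal control problem a distributed algorithm, DOAOC, for which they give the estimate
\begin{equation}\label{guo}
\|x(k+1)-x^*\|\le r\,c^k\|x(k)-x^*\|,\qquad c<1 .
\end{equation}
Under (\ref{guo}), the number of correct bits grows quadratically in $k$. However, $k$ counts outer iterations, and each of them calls a consensus protocol for the average gradient and the average Hessian. The network therefore does not appear in the rate. Compressed and quantized Hessians were studied for networks with a server in \cite{Islamov,Alimisis}.

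On the side of lower bounds, the total number of bits was studied in \cite{TL,VWW,Ghadiri}. Lower bounds on rounds were proved in \cite{AS,Scaman} for algorithms whose iterates satisfy a span condition, and \cite{AS} asked for multi-round bounds without such a condition. Cut-based time bounds are known for computing functions over noisy networks \cite{XR} and for stochastic first-order methods under bandwidth limits \cite{Tyurin}. None of these results says which property of a network determines its best superlinear rate.

Motivated by \cite{Guo}, this paper answers that question for the graphs considered there, the strongly connected balanced digraphs, with integer weights read as link rates. The answer is a graph parameter $\Phi$, defined in (\ref{phi}), which combines cuts and distances. For a fixed graph and in the high-dimensional regime (\ref{regime}), the following results are proved.
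\begin{itemize}
\item A deterministic algorithm, which knows the graph and the horizon $k$, obtains $(1/4-o(1))\Phi bk^2/d^2$ correct bits (Theorem \ref{thmup}).
\item No randomized protocol obtains more than $(1+o(1))\Phi bk^2/d^2$ correct bits in expectation, even for quadratics (Theorem \ref{thmlow}). This value is attained on trees with equal links (Theorem \ref{thmmain}).
\end{itemize}
It is also shown that approximating $\Phi$ within any constant factor is NP-hard (Theorem \ref{thmhard}). Unless $\mathrm{P}=\mathrm{NP}$, no efficiently computable expression in spectral gaps, diameters or minimum cuts gives the rate on all networks.

Several tools come from elsewhere. The algorithm uses the extreme sets of \cite{WN} and the branching theorem of \cite{Edmonds}. The converse uses cuts that move in time, an idea found in \cite{DasSarma}. It also uses entropy analogues of the pairwise intersection argument of \cite{Cordoba} and of the determinant nonconcentration inequality of \cite{Gressman}. The latter is stated there for square matrices with a dimension-dependent constant. The symmetric version needed here, with explicit dependence on $d$, is proved below.

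The rest of the paper is arranged as follows. Section II defines the model and $\Phi$. Section III develops the algorithm. Section IV proves the four theorems, and Section V concludes.

{\bf Notation}: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. $\log$ has base two, $\ln$ is the natural logarithm, and $\log^+=\max\{\log,0\}$. $h(\cdot)$ is differential entropy in bits; see \cite{CT} for its standard properties. Symmetric $d\times d$ matrices with the Frobenius inner product are identified with $\mathbb{R}^N$, where $N=d(d+1)/2$ and $d\ge2$. The letter $C$ denotes positive constants that may change from line to line and never depend on $d$, $b$ or $k$.

\section{PROBLEM FORMULATION}
\subsection{Graph theory}
Let $\G$ be a digraph on $\V=\{1,\dots,n\}$, $n\ge2$. An arc from $i$ to $j$ has a positive integer weight $a_{ij}$ and is regarded as $a_{ij}$ parallel unit arcs. Distances count arcs and ignore weights, and $\Delta$ is the diameter. The cut of $S\subseteq\V$ is
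\[
c(S)=\sum_{i\in S,\ j\notin S}a_{ij},
\]
and $c_{\min}$ is its minimum over nonempty proper subsets.

\begin{assumption}\label{as1}
$\G$ is strongly connected, and $\sum_ja_{ij}=\sum_ja_{ji}$ for every $i$.
\end{assumption}

Under Assumption \ref{as1}, $c(S)$ is also the number of unit arcs entering $S$.

A \emph{word} is a finite sequence $w=(S_1,\dots,S_m)$ of nonempty proper subsets of $\V$. Its weight is $c(w)=\sum_lc(S_l)$. A directed walk $v_0,v_1,\dots$ \emph{serves} $w$ if $v_{\tau_l}\in S_l$ for some times $\tau_1\le\dots\le\tau_m$. Let $\len(w)$ be the least length of such a walk, with free endpoints. This is the offline cost of a metrical service system \cite{CL}. Define
\begin{equation}\label{phi}
\Phi=\Phi(\G)=\inf_{w:\ \len(w)>0}\ \frac{c(w)}{\len(w)} .
\end{equation}
For concatenated words, splitting and joining walks gives
\begin{equation}\label{concat}
0\le\len(ww')-\len(w)-\len(w')\le\Delta .
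\end{equation}

\begin{remark}\label{remex}
One has $c_{\min}/\Delta\le\Phi\le c_{\min}$. The first bound holds because each set of a word can be reached in $\Delta$ steps. The second follows by alternating a minimum cut with its complement.

Both bounds are attained. On a bidirectional tree with unit weights, alternating the two ends of a longest path gives $\Phi=1/\Delta$. Next, take a bidirectional path with $n$ even, whose middle link has weight $1$ and whose other links have weight $n$. A walker based at the middle link serves either half in at most one step. Any other set has cut at least $n$ and is served by an excursion of at most $n$ steps. Hence $\Phi=1$, although $c_{\min}/\Delta=1/(n-1)$.
\end{remark}

\subsection{Distributed optimization}
Agent $i$ alone knows $f_i:\mathbb{R}^d\to\mathbb{R}$. The agents seek the minimizer $x^*$ of $F=\sum_if_i$.

\begin{assumption}\label{as2}
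For known constants $\kappa>1$ and $\gamma\ge0$, each $f_i$ satisfies $I\preceq\nabla^2f_i\preceq\kappa I$ and $\|\nabla f_i(0)\|\le1$, and $\nabla^2f_i$ is $\gamma$-Lipschitz.
\end{assumption}

The case $\gamma=0$ is that of quadratic objectives.

A \emph{protocol} runs for $k$ rounds. In each round every unit arc carries $b$ bits. A message is an arbitrary measurable function of the sender's objective, of the messages it received in earlier rounds, and of shared randomness. Local computation is unrestricted, and $\G,d,b,k$ are known to all agents. After round $k$, agent $i$ outputs $\hat x_i$. The best guaranteed number of correct bits is
\[
\acc=\sup_{\text{protocols}}\ \inf_{f_1,\dots,f_n}\ \min_i\ \E\log^+\frac1{\|\hat x_i-x^*\|},
\]
where the objectives range over Assumption \ref{as2}. In particular, if every agent reaches error $\varepsilon$ with probability at least $1/2$ on every instance, then $\log(1/\varepsilon)\le2\acc$.

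\emph{Problem:} Determine how $\acc$ depends on $\G$ in the regime
\begin{equation}\label{regime}
\begin{gathered}
\Gamma\le k\le d/\Gamma,\qquad bk\ge\Gamma d^2\log d,\\
\text{and }\ b\le d^2/\Gamma\ \text{ if }\gamma>0,
\end{gathered}
\end{equation}
where $\Gamma$ is a large constant.

For example, $b\approx d^{3/2}$ and $k\approx d^{3/4}$ satisfy (\ref{regime}) for large $d$. The range of $k$ is explained in Remark \ref{remwindow}. Below, $o(1)$ denotes a quantity that tends to zero as $\Gamma\to\infty$, uniformly over (\ref{regime}), with the graph and all other constants fixed.

\section{Distributed Optimization Method Using Extreme Sets}
In this section, the total Hessian is split into pieces, each known throughout one set of agents. The Newton step is then expanded into products of these pieces, and each product is evaluated along its own walk. Assumptions \ref{as1} and \ref{as2} and the regime (\ref{regime}), with $\Gamma$ large, are in force.

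\subsection{Algorithm Development}
A nonempty set $S\subseteq\V$ is \emph{extreme} if $c(X)>c(S)$ for every nonempty $X\subsetneq S$. Let $\F$ be the family of extreme sets. It contains $\V$ and all singletons. The next lemma is known \cite{WN}, and its short proof is included.

\begin{lemma}\label{lemlam}
Any two extreme sets are nested or disjoint, so $|\F|<2n$. Every nonempty set contains an extreme set whose cut is no larger.
\end{lemma}
\begin{proof}
By balance, $2c$ is the cut function of the underlying undirected multigraph. Counting edges gives
\[
c(S\setminus T)+c(T\setminus S)\le c(S)+c(T).
\]
If two extreme sets intersected without being nested, the reverse strict inequality would hold. For the last claim, take an inclusion-minimal nonempty subset whose cut is no larger.
\end{proof}

Let $\mu(S)$ be the least cut of a nonempty proper subset of $S$, with $\mu(S)=\infty$ for singletons. For an integer $p\ge1$, put
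\[
\F_p=\{S\ne\emptyset:\ c(S)<p\le\mu(S)\}\subseteq\F .
\]
These are the inclusion-minimal nonempty sets with cut less than $p$. For $p>\max_ic(\{i\})$ they are the singletons.

We use the theorem of Edmonds \cite{Edmonds} in the following form. Let $Z_1,\dots,Z_q$ be nonempty sets of nodes in a directed multigraph. Suppose that every nonempty set $X$ is entered by at least $|\{p:Z_p\cap X=\emptyset\}|$ arcs. Then there are $q$ arc-disjoint spanning forests, directed away from their roots, whose root sets are $Z_1,\dots,Z_q$.

\begin{lemma}\label{lempack}
There are roots $r_{S,p}\in S$, for $p\ge1$ and $S\in\F_p$, with the following two properties.
\begin{enumerate}
\item[(a)] There are pairwise arc-disjoint out-trees, one for each pair $(S,p)$, with node set $S$ and root $r_{S,p}$.
\item[(b)] There are pairwise arc-disjoint spanning forests of $\G$, one for each $p$, directed toward the root set $Z_p=\{r_{S,p}:S\in\F_p\}$.
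\end{enumerate}
\end{lemma}
\begin{proof}
We show by induction that the subgraph induced by any $S\in\F$ contains the following out-trees, all arc-disjoint:
\begin{itemize}
\item for each unit arc entering $S$, a tree spanning $S$ and rooted at the head of that arc;
\item for each extreme $S'\subseteq S$ with $|S'|\ge2$, a further $\mu(S')-c(S')$ trees spanning $S'$.
\end{itemize}
This is trivial for singletons. Otherwise, the maximal extreme proper subsets of $S$, called its children, partition $S$. Contract each child to a node and prescribe $\mu(S)$ roots as follows. Each of the $c(S)$ arcs entering $S$ contributes the child that it enters. The other $\mu(S)-c(S)$ roots are arbitrary children.

Let $X\subsetneq S$ be a nonempty union of children, entered by $y$ arcs from outside $S$. It is entered by $c(X)-y\ge\mu(S)-y$ arcs from inside $S$, and at most $\mu(S)-y$ roots lie outside it. Edmonds' theorem therefore gives $\mu(S)$ arc-disjoint spanning out-trees of the contracted graph.

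Fix a child $S'$. Each tree either reaches $S'$ through exactly one arc, possibly its prescribed arc from outside $S$, or has $S'$ as an arbitrarily chosen root. The arcs in the first case are distinct. Since $c(S')\ge\mu(S)$, the trees in the second case can be assigned distinct unused arcs entering $S'$. In each tree, replace the node $S'$ by the tree that the induction hypothesis attaches to the corresponding arc. This completes the induction.

Taking $S=\V$ gives (a), because $S'\in\F_p$ for exactly $\mu(S')-c(S')$ values of $p$, and singletons need no arcs. This also fixes the roots.

For (b), let $X$ be nonempty. If $p>c(X)$, then $X$ contains a member of $\F_p$ and so meets $Z_p$. Thus at most $c(X)$ of the sets $Z_p$ miss $X$. Apply Edmonds' theorem to the reversed graph. Only finitely many $p$ are involved, since $Z_p=\V$ for large $p$.
\end{proof}

Set $t=\lfloor bk/(4N)\rfloor$. It follows from (\ref{regime}) that
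\begin{equation}\label{tprop}
\log d=o(t),\qquad dt=o(b).
\end{equation}

\begin{lemma}\label{lemsplit}
Suppose that agent $i$ holds a symmetric matrix $H_i$ with $I\preceq H_i\preceq\kappa I$. In $(1/2+o(1))k$ rounds the agents can form symmetric matrices $E_S$, $S\in\F$, such that every agent of $S$ knows $E_S$ and
\begin{equation}\label{split}
H:=\sum_iH_i=\sum_{S\in\F}E_S,\qquad \|E_S\|\le C_1d\,2^{-tc(S)},
\end{equation}
where $C_1=2n(\kappa+1)$.
\end{lemma}
\begin{proof}
Let $[H_i]_p$ be $H_i$ with its entries rounded down to multiples of $2^{-pt}$, and let $[H_i]_0=0$. Call $[H_i]_p-[H_i]_{p-1}$ layer $p$ of agent $i$. Its entries are multiples of $2^{-pt}$ of magnitude at most $(\kappa+1)2^{-(p-1)t}$. Any sum of these layers over agents therefore needs $t+C$ bits per entry.

First, sum layer $p$ along forest $p$ of Lemma \ref{lempack}(b), for all $p$ at once. Second, broadcast the sum collected at $r_{S,p}$ along the corresponding tree of Lemma \ref{lempack}(a). When the entries are pipelined, each of the two operations takes at most
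\[
\Big\lceil\frac{N}{\lfloor b/(t+C)\rfloor}\Big\rceil+n=(1/4+o(1))k
\]
rounds. Let $E_S$ be the total of the sums collected at $r_{S,p}$ over all $p$ with $S\in\F_p$. Each layer of each agent is counted exactly once. Since $E_S$ contains only layers with $p-1\ge c(S)$, summing a geometric series gives the norm bound.
\end{proof}

By (\ref{tprop}) and (\ref{split}), $\|H-E_{\V}\|\le1$. Since $H\succeq2I$, we have $\|E_{\V}^{-1}\|\le1$. For $S\ne\V$, every agent of $S$ knows $K_S=-E_{\V}^{-1}E_S$. For a word of extreme sets, put $K_w=K_{S_m}\cdots K_{S_1}$, with $K_w=I$ for the empty word.

Fix a base agent $v$ and an integer $W\ge1$, and let
\[
\omega=4nC_1d\,2^{-t},\qquad \delta=\omega^W .
\]
Then $\omega\le1$ and $\log(1/\delta)=(1-o(1))tW$. Constants may depend on $W$. For $R>0$, the \emph{$R$-grid} consists of the vectors whose entries are multiples of the largest power of two not exceeding $\delta R/(nd)$. Rounding to it moves a vector by at most $\delta R/n$.

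\begin{lemma}\label{lemseries}
Suppose that $v$ holds a vector $g$ with $\|g\|\le2R$, where $R$ is known to all agents. Within $W/\Phi+2\Delta$ rounds, using $o(b)$ bits per arc and round, $v$ can obtain a vector $s$ with $\|s+H^{-1}g\|\le C\delta R$.
\end{lemma}
\begin{proof}
Since $c(S)\ge1$ for $S\neq\V$, (\ref{split}) gives $\|K_S\|\le\omega^{c(S)}/(4n)$. From $H=E_{\V}(I-\sum_SK_S)$ we obtain the absolutely convergent series
\[
H^{-1}=\sum_wK_wE_{\V}^{-1}
\]
over words of extreme sets. The terms with $c(w)\ge W$ have total norm at most $\omega^W\sum_{m\ge1}(2n)^m(4n)^{-m}=\delta$.

There are at most $(2n)^W$ words with $c(w)<W$. By (\ref{phi}), each is served by a closed walk from $v$ of length at most $W/\Phi+2\Delta$. Send one copy of $E_{\V}^{-1}g$ along each of these walks. When a walk serves $S_l$, the agent at that position multiplies the copy by $K_{S_l}$. Round to the $R$-grid at the start and after each multiplication. Let $s$ be minus the sum of the returned vectors.

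Each copy is rounded at most $W$ times and $\|K_S\|\le1$, which gives the error bound. Each vector needs $O(d\log(d/\delta))=O(dt)$ bits. By (\ref{tprop}), all copies together need $o(b)$ bits, so none of them is delayed.
\end{proof}

\subsection{Distributed Optimization Algorithm}
All agents keep a common iterate $x$ and a common bound $R\ge\|\nabla F(x)\|$. A \emph{step} has three parts.
\begin{enumerate}
\item Each agent rounds $\nabla f_i(x)$ to the $R$-grid. It sends to $v$, along a shortest path, the difference from its previous rounded gradient, which is initially zero. Thus $v$ obtains $g$ with $\|g-\nabla F(x)\|\le\delta R$.
\item Agent $v$ obtains a direction $s$ from $g$.
\item Agent $v$ rounds $s$ to the $R$-grid and broadcasts it, and all agents replace $x$ by $x+s$.
\end{enumerate}
The method is summarized in Algorithm \ref{alg}. The constant $C_2$ is fixed in (\ref{contract}).

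\begin{algorithm}[H]
\caption{Newton method with a split Hessian}\label{alg}
\begin{algorithmic}[1]
\STATE Initialization: $x=0$ and $R=n$.
\WHILE{$\gamma>0$ and $R>\delta$}
\STATE Take a step with $s=-g/(n\kappa)$, and set $R\leftarrow(1-\frac1{2\kappa})R$.
\ENDWHILE
\STATE Set $\bar x=x$ and $H_i=\nabla^2f_i(\bar x)$. Form the matrices $E_S$ by Lemma \ref{lemsplit}.
\WHILE{at least $W/\Phi+4\Delta$ rounds remain}
\STATE Take a step with $s$ from Lemma \ref{lemseries}, and set $R\leftarrow C_2\delta R$.
\ENDWHILE
\STATE Every agent outputs $x$.
\end{algorithmic}
\end{algorithm}

\subsection{Discussion of the Algorithm}
\begin{itemize}
\item The inner loop of DOAOC \cite{Guo} is also a truncated Neumann series, in powers of $I$ minus a multiple of the average Hessian. Here the series has one variable for each extreme set other than $\V$, and it is truncated by cut weight.
\item Only the leading digits of the total Hessian reach every agent. Finer digits stay within well-connected groups. Using the common part alone gives about $tc_{\min}$ bits for each network-wide exchange, which corresponds to the coefficient $c_{\min}/\Delta$. By Remark \ref{remex}, $\Phi$ can be $n-1$ times larger.
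\item The number of walks is independent of $d$, but our bound on it is exponential in $W$. The algorithm establishes the attainable rate on a fixed graph, and no claim is made about its efficiency on large graphs.
\end{itemize}

\section{CONVERGENCE ANALYSIS}
In this section, we first analyze Algorithm \ref{alg} and then bound the accuracy of every protocol.

\begin{theorem}\label{thmup}
Under Assumptions \ref{as1} and \ref{as2} and in the regime (\ref{regime}), the output of Algorithm \ref{alg} satisfies
\[
\log\frac1{\|x-x^*\|}\ge\Big(\frac14-o(1)\Big)\frac{W}{W+4\Phi\Delta}\cdot\frac{\Phi bk^2}{d^2}.
\]
\end{theorem}
\begin{proof}
We check that $\|\nabla F(x)\|\le R$ is preserved. In any step, $\nabla F(x+s)=\nabla F(x)+\bar Hs$, where $\bar H$ is the average of $\nabla^2F$ over the segment and $nI\preceq\bar H\preceq n\kappa I$.

In the first loop, the new gradient has norm at most $(1-1/\kappa+C\delta)R\le(1-\frac1{2\kappa})R$. This loop runs only if $\gamma>0$. It has $O(t)$ steps of $2\Delta$ rounds each, and $t=o(k)$ because $b\le d^2/\Gamma$.

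In the second loop, Lemma \ref{lemseries} gives $\|s+H^{-1}\nabla F(x)\|\le C\delta R$, and hence $\|s\|\le CR$. If $\gamma=0$, then $\bar H=H$. If $\gamma>0$, then $R\le\delta$, both $x$ and $\bar x$ are within $\delta$ of $x^*$, and so $\|\bar H-H\|\le C\delta$. In both cases there is a constant $C_2\ge1$ such that
\begin{equation}\label{contract}
\|\nabla F(x+s)\|\le C_2\delta R .
\end{equation}

Next, the messages fit into the links. Let $R'$ be the bound in the preceding step, so that $R'/R\le1/\delta$. A gradient difference has norm at most $CR'$ and lies on the finer of two nested grids. It therefore needs $O(dt)=o(b)$ bits. The same holds for the first gradients and for the rounded directions.

By Lemma \ref{lemsplit}, $(1/2-o(1))k$ rounds remain for the second loop. Each of its steps takes at most $W/\Phi+4\Delta$ rounds and increases $\log(1/R)$ by $(1-o(1))tW$. Since $t=(1-o(1))bk/(2d^2)$ and $\|x-x^*\|\le R/n$, the result follows.
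\end{proof}

The converse starts from the fact that two independent samples of a symmetric matrix with large entropy cannot have a nearly singular difference.

\begin{lemma}\label{lemdet}
Let $A$ be a random symmetric matrix in a ball $\mathcal B\subset\mathbb{R}^N$. Let $\zeta$ be a random variable with $h(A|\zeta)\ge\log\vol\mathcal B-M$, where $M\ge2$. Let $A'$ be a conditionally independent copy of $A$ given $\zeta$. Then $\log|\det(A-A')|$ is integrable, and
\[
(d+1)\,\E\log|\det(A-A')|\ge2h(A|\zeta)-CN\log(dM)
\]
with an absolute constant $C$.
\end{lemma}
\begin{proof}
Let $U,A_0,\dots,A_N$ be conditionally independent copies of $A$ given $\zeta$. Their joint law is supported on the convex body $\mathcal K=\mathcal B^{N+2}$, of dimension $m=N(N+2)$. Its relative entropy with respect to the uniform law is at most $(N+2)M$.

\emph{Logarithms of polynomials.} Let $Q$ be a nonzero polynomial of degree at most $D=Nd$. The inequality of Brudnyi and Ganzburg \cite{BG} states that
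\[
\max_{\mathcal K}|Q|\le(4m\vol\mathcal K/\vol\mathcal S)^D\sup_{\mathcal S}|Q|
\]
for every $\mathcal S\subseteq\mathcal K$ of positive measure. Put $\xi=\ln(\max_{\mathcal K}|Q|/|Q|)\ge0$. Under the uniform law, $\xi$ exceeds $y$ with probability at most $4me^{-y/D}$, so $e^{\xi/(2D)}$ has mean at most $1+4m$. The variational formula for relative entropy gives, under the actual law,
\[
\E\xi\le2D\big((N+2)M+\ln(1+4m)\big)\le(dM)^C .
\]
Thus $\ln|Q|$ is integrable. A real variable at mean distance $\sigma$ from a constant has entropy at most $\log(2e\sigma)$. Therefore
\begin{equation}\label{logpoly}
h(\chi)\le C\log(dM)
\end{equation}
whenever $\chi$ is a signed sum of at most four variables of the form $\ln|Q|$.

Put $Y_j=(U-A_j)^{-1}\in\mathbb{R}^N$, and let $J$ be the $N\times N$ determinant with columns $Y_1,\dots,Y_N$. The product $J\prod_{j=1}^N\det(U-A_j)$ is a polynomial of degree at most $D$. It is nonzero because invertible symmetric matrices span $\mathbb{R}^N$. Hence $\log|J|$ is integrable. We bound its mean from both sides.

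\emph{Upper bound.} Given $\zeta,A_1,\dots,A_N$, consider the map
\[
U\mapsto\big(\ln|\det(U-A_j)|\big)_{j=1}^N .
\]
Its Jacobian determinant is $J$. A preimage of a point solves $N$ polynomial equations of degree $2d$. By B\'ezout's theorem, at most $(2d)^N$ preimages have $J\ne0$. Conditioning on the lexicographic rank of $U$ among these preimages makes the map injective and costs at most $N\log(2d)$ bits. Change of variables and (\ref{logpoly}) then give
\begin{equation}\label{Jup}
h(A|\zeta)+\E\log|J|\le CN\log(dM).
\end{equation}

\emph{Lower bound.} Inversion of symmetric matrices has Jacobian $|\det Z|^{-(d+1)}$ at $Z$. Hence
\begin{equation}\label{inv}
h(Y_0|\zeta,U)=h(A|\zeta)-(d+1)\E\log|\det(A-A')|.
\end{equation}
Write $Y_0=\sum_{j=1}^Ns_jY_j$. By Cramer's rule, $s_j=J_j/J$, where $J_j$ is $J$ with $A_j$ replaced by $A_0$. Since $J_j$ and $J$ have the same law, $\E\log|s_j|=0$. After common factors are cancelled, $\ln|s_j|$ is a signed sum of four logarithms of polynomials. By (\ref{logpoly}),
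\[
h(s_j)\le1+h(\ln|s_j|)+\E\log|s_j|\le C\log(dM).
\]
Given $(\zeta,U)$, the matrix $Y_0$ is independent of $Y_1,\dots,Y_N$. Conditioning on these and changing variables to $(s_j)$ yields
\begin{equation}\label{Jlow}
h(Y_0|\zeta,U)\le\E\log|J|+CN\log(dM).
\end{equation}
Combining (\ref{Jup})--(\ref{Jlow}) proves the lemma.
\end{proof}

We now fix the hard distribution. Let $f_i(x)=\frac12x^TH_ix+g_i^Tx$, with all $H_i$ and $g_i$ independent. The matrix $H_i$ is uniform on the Frobenius ball of radius $(\kappa-1)/2$ about $\frac{\kappa+1}2I$, and $g_i$ is uniform on the unit ball. Assumption \ref{as2} holds for every $\gamma\ge0$. Moreover $\|x^*\|\le1$, and
\begin{equation}\label{prior}
h(H_i)\ge-Cd^2\log d,\qquad h(g_i)\ge-Cd\log d .
\end{equation}
The same bounds hold for sums over nonempty sets of agents. Write $X_S=(H_i,g_i)_{i\in S}$, $\bar S=\V\setminus S$ and $\lambda=\log(dbk)$. Fix a deterministic protocol, with empty messages after round $k$.

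A \emph{time profile} is a map $\theta:\V\to\{0,1,\dots\}$ such that $\theta(j)\le\theta(i)+1$ for every arc from $i$ to $j$. A message of agent $i$ is \emph{within} $\theta$ if it is sent in a round at most $\theta(i)$. Everything that $i$ receives before sending such a message is again within $\theta$. Let $O(S,\theta)$ be the list of messages within $\theta$ on arcs leaving $S$. Induction on rounds gives the following property.
\begin{itemize}
\item[(P)] The pair $(X_{\bar S},O(S,\theta))$ determines every message within $\theta$ that is sent by an agent of $\bar S$.
\end{itemize}
Define
\[
h_{S,\theta}=h\big(x^*\,|\,X_{\bar S},O(S,\theta)\big).
\]
This is the uncertainty about $x^*$ that remains when all agents outside $S$ pool what they know.

\begin{lemma}\label{lemcut}
Let $S$ and $T$ be disjoint nonempty sets of agents, let $\theta$ be a time profile, and suppose that $O(T,\theta)$ has at most $\nu$ bits. Then
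\[
(d+3)h_{T,\theta}\ge(d+1)h_{S,\theta}-2\nu-Cd^2\lambda .
\]
\end{lemma}
\begin{proof}
Let $\Pi=(O(T,\theta),O(\bar T,\theta))$. The event $\Pi=\pi$ occurs exactly when each side, fed the incoming messages listed in $\pi$, produces the outgoing ones. This is one condition on $X_T$ and one on $X_{\bar T}$. Hence $X_T$ and $X_{\bar T}$ are independent given $\Pi$.

Let $(A,\alpha)$ and $(B,\beta)$ be the sums of $(H_i,g_i)$ over $T$ and over $\bar T$. Put
\[
z=(x^*,y),\qquad y=Ax^*+\alpha=-(Bx^*+\beta).
\]
Write $\tilde h$ for entropy conditional on $\Pi$, and set
\[
u=\tilde h(x^*|A,\alpha),\qquad u'=\tilde h(x^*|B,\beta).
\]
For each value of $\Pi$, the triple $(A,B,z)$ has bounded density and bounded support, so its marginal entropies are finite.

By (P) and conditional independence, $u'=h_{T,\theta}$. Since $T\subseteq\bar S$, every arc between $T$ and $\bar T$ either starts in $\bar S$ or leaves $S$. By (P), the pair $(X_{\bar S},O(S,\theta))$ determines $(A,\alpha,\Pi)$, and so $u\ge h_{S,\theta}$.

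By independence and (P), the mutual information satisfies $I(X_T;\Pi)\le I(X_T;\Pi|X_{\bar T})\le\nu$. With (\ref{prior}), this gives
\begin{equation}\label{budget}
\tilde h(A,\alpha)\ge-\nu-Cd^2\log d .
\end{equation}

\emph{Upper bound on $\tilde h(z)$.} For fixed $A$ and $B$, the map $z\mapsto(\alpha,\beta)$ is linear, with absolute determinant $\det(A+B)\le(n\kappa)^d$. Thus
\begin{align*}
\tilde h(A,z)&=\tilde h(A,\alpha)+u,\\
\tilde h(B,z)&=\tilde h(B,\beta)+u',\\
\tilde h(A,B,z)&\ge\tilde h(A,\alpha)+\tilde h(B,\beta)-Cd .
\end{align*}
The inequality $\tilde h(A,B,z)+\tilde h(z)\le\tilde h(A,z)+\tilde h(B,z)$ now yields
\begin{equation}\label{zup}
\tilde h(z)\le u+u'+Cd .
\end{equation}

\emph{Lower bound on $\tilde h(z)$.} We apply Lemma \ref{lemdet} with $\zeta=(z,\Pi)$. The same change of variables without conditioning, together with $h(z)\le Cd$ and (\ref{prior}), gives
\[
h(A|z)\ge h(A,B,z)-h(B)-h(z)\ge-Cd^2\log d .
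\]
The list $\Pi$ has at most $Cbk$ bits, and $A$ lies in a ball of radius $n\kappa$. We may therefore take $M=C(d^2\log d+bk)$.

Let $A'$ be the copy in Lemma \ref{lemdet}, and put $\Lambda=\E\log|\det(A-A')|$. Since $h(A|\zeta)=\tilde h(A,z)-\tilde h(z)$,
\begin{equation}\label{Lam}
(d+1)\Lambda\ge2\big(\tilde h(A,\alpha)+u-\tilde h(z)\big)-Cd^2\lambda .
\end{equation}
Put $\alpha'=y-A'x^*$. Given $\Pi$, the pairs $(A,\alpha)$ and $(A',\alpha')$ have the same law. The linear map $z\mapsto(\alpha,\alpha')$ has absolute determinant $|\det(A-A')|$. Hence
\begin{align*}
2\tilde h(A,\alpha)&\ge\tilde h(A,\alpha,A',\alpha')=\tilde h(A,A',z)+\Lambda\\
&=2\tilde h(A,z)-\tilde h(z)+\Lambda ,
\end{align*}
that is, $\tilde h(z)\ge2u+\Lambda$. Together with (\ref{Lam}), this gives
\[
(d+3)\tilde h(z)\ge(2d+4)u+2\tilde h(A,\alpha)-Cd^2\lambda .
\]
Substituting (\ref{budget}) and (\ref{zup}) gives $(d+3)u'\ge(d+1)u-2\nu-Cd^2\lambda$, which proves the lemma.
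\end{proof}

Lemma \ref{lemcut} can now be chained along a word.

\begin{theorem}\label{thmlow}
Under Assumptions \ref{as1} and \ref{as2}, for every $\eta>0$ there is $C=C(\G,\kappa,\eta)$ such that, for all $d\ge2$ and $b,k\ge1$,
\[
\acc\le(1+\eta)\frac{\Phi bk^2}{d^2}+C\Big(\frac{bk}{d^2}+k\log(dbk)\Big).
\]
The bound holds even if the objectives are quadratic and only one prescribed agent must produce an output.
\end{theorem}
\begin{proof}
It suffices to bound the expected accuracy under the hard distribution for each value of the shared randomness. We may thus assume that the protocol is deterministic.

\emph{Choice of a word.} Take $w$ with $c(w)\le(1+\eta)\Phi\len(w)$ and $\len(w)>0$, and let $w^j$ be its $j$-fold repetition. By (\ref{concat}) and Fekete's lemma, $\rho=\lim_j\len(w^j)/j$ exists and
\begin{equation}\label{fekete}
j\rho-\Delta\le\len(w^j)\le j\rho .
\end{equation}
In particular, $\rho>0$ and $c(w)/\rho\le(1+\eta)\Phi$.

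By Lemma \ref{lemlam}, replace each set of $w$ by an extreme subset whose cut is no larger. Then, while two cyclically consecutive sets are nested, delete the larger one. A visit to the smaller set is also a visit to the larger. Hence these operations neither decrease $\rho$ nor increase $c(w)$. Since $\rho>0$, at least two sets remain. Keep the names $w$ and $\rho$ for the result, for which (\ref{fekete}) again holds. By Lemma \ref{lemlam}, consecutive sets in the periodic sequence $S_1,S_2,\dots=ww\cdots$ are now disjoint.

\emph{Time profiles.} Let $\theta_0=0$. Let $\theta_l(i)$ be the least length of a walk that serves $(S_1,\dots,S_l)$ and ends at $i$. A walk can be extended along an arc, so $\theta_l$ is a time profile. If $i\in S_l$, a walk that ends at $i$ serves $S_l$ at no extra cost, so $\theta_l(i)=\theta_{l-1}(i)$. Therefore
\begin{equation}\label{silent}
O(S_l,\theta_l)=O(S_l,\theta_{l-1}).
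\end{equation}

Put $\psi_l=\max\{0,-h_{S_l,\theta_l}\}$. By (\ref{silent}), $O(S_1,\theta_1)$ is empty. Conditioning on all data except one $g_i$ with $i\in S_1$ gives
\begin{equation}\label{init}
h(x^*|X_{\bar S_1})\ge h(g_i)-d\log(n\kappa)\ge-Cd\log d ,
\end{equation}
so $\psi_1\le Cd\log d$. Apply Lemma \ref{lemcut} with $S=S_l$, $T=S_{l+1}$ and $\theta=\theta_l$, and use (\ref{silent}) for $l+1$. This yields
\begin{equation}\label{rec}
\psi_{l+1}\le\psi_l+\frac{2\nu_l}{d+3}+Cd\lambda,
\end{equation}
where $\nu_l=b\,c(S_{l+1})\max_i\theta_l(i)$.

Let $m=\lceil(k+\Delta)/\rho\rceil$. By (\ref{fekete}), after $m$ copies of $w$ the profile is at least $k$ at every agent. Choose $L$ to be the last index of copy $m$ or the next index, so that the output agent is not in $S_L$. Then $L\le Ck$. By (P), the output $\hat x$ is a function of $(X_{\bar S_L},O(S_L,\theta_L))$.

If $S_{l+1}$ belongs to copy $j$, then $\max_i\theta_l(i)\le j\rho+\Delta$. Hence
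\begin{equation}\label{sumnu}
\sum_{l<L}\nu_l\le bc(w)\sum_{j=1}^{m+1}(j\rho+\Delta)\le\frac{c(w)}{2\rho}bk^2+Cbk .
\end{equation}

\emph{From entropy to accuracy.} Consider the density on the unit ball proportional to $\max\{1,\|x-\hat x\|^{1-d}\}$. Its normalizing constant is at most the volume of the unit ball plus the area of the unit sphere, which is less than $2^6$ in every dimension. Entropy is at most cross entropy, so
\[
h_{S_L,\theta_L}\le6-(d-1)\,\E\log^+\frac1{\|\hat x-x^*\|}.
\]
The expected accuracy is thus at most $(6+\psi_L)/(d-1)$. Sum (\ref{rec}), and use (\ref{sumnu}) and $(d-1)(d+3)\ge d^2$. The theorem follows.
\end{proof}

The two bounds combine into the main result.

\begin{theorem}\label{thmmain}
Under Assumptions \ref{as1} and \ref{as2}, for every $\eta>0$ there is $\Gamma=\Gamma(\G,\kappa,\gamma,\eta)$ such that (\ref{regime}) implies
\[
\Big(\frac14-\eta\Big)\Phi(\G)\le\frac{d^2}{bk^2}\,\acc\le(1+\eta)\Phi(\G).
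\]
If $\G$ is a bidirectional tree with unit weights, then $\Phi=1/\Delta$, and $\frac14$ can be replaced by $1$.
\end{theorem}
\begin{proof}
The left inequality is Theorem \ref{thmup} with $W$ large. The right one follows from Theorem \ref{thmlow}, whose remainder is $o(bk^2/d^2)$ in the regime (\ref{regime}).

For the tree, fix an integer $P$ and $\sigma\in(0,1)$, and now take $t=\lfloor(1-\sigma)bk/(PN)\rfloor$. Then (\ref{tprop}) still holds. Put $\delta_p=(4nC_1d\,2^{-pt})^W$. Run the first loop of Algorithm \ref{alg} with $\delta_P$, and divide the remaining $(1-o(1))k$ rounds into $P$ equal phases.

In phase $p$, sum layer $p$ toward $v$, and return each completed entry along the reverse arcs. The two directions use different arcs, and each arc carries $N(t+C)$ bits. This fits into the phase and leaves $\sigma b/2$ bits per arc and round free.

After phase $p$, all agents know the sum $E_{\V}$ of the first $p$ layers. Agent $i$ holds its own remainder $E_{\{i\}}$, of norm at most $d\,2^{-pt}$. A word of $m$ singletons is served in $m\Delta$ steps. The proofs of Lemma \ref{lemseries} and of (\ref{contract}) therefore apply with $\delta_p$, with weight one for every singleton, and with $\Phi=1/\Delta$.

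During phase $p+1$, run the second loop in the free bandwidth. It gains $(1-o(1))ptW$ bits every $(W+4)\Delta$ rounds. Summing over $p<P$ gives
\[
(1-o(1))(1-\sigma)\Big(1-\frac1P\Big)\frac{W}{W+4}\cdot\frac{bk^2}{\Delta d^2}
\]
correct bits. Take $P$ and $W$ large and $\sigma$ small.
\end{proof}

\begin{remark}\label{remwindow}
Quadratic growth of the accuracy, as in (\ref{guo}), is confined to a window of rounds. If $bk=O(d^2\log d)$, Theorem \ref{thmlow} gives $\acc=O(k\log d)$. At the other end, at most $c_{\min}bk$ bits leave a minimum cut. By (\ref{init}) and the last step in the proof of Theorem \ref{thmlow}, $\acc\le c_{\min}bk/(d-1)+C\log d$. Thus the order $bk^2/d^2$ cannot persist for $k\gg d$.
\end{remark}

It remains to ask whether $\Phi$ has a simpler description. The last theorem rules out an efficiently computable one, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thmhard}
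It is NP-hard to approximate $\Phi(\G)$ within any constant factor, even for symmetric weights bounded by a polynomial in $n$. The same holds for the upper and lower limits of $d^2\acc/(bk^2)$ in the regime (\ref{regime}) as $\Gamma\to\infty$.
\end{theorem}
\begin{proof}
The size $\tau$ of a minimum set cover is NP-hard to approximate within any constant factor \cite{DS}. Take an instance with sets $A_1,\dots,A_m$ and $\tau\ge2$. Adding an element that belongs to all sets but one does not change $\tau$. We may therefore assume that every $A_i$ misses exactly $q\ge1$ elements. Put $A_0=\emptyset$.

For $i=0,\dots,m$, build a tree $T_i$ consisting of a center and one leg for each element $u\notin A_i$. Every leg is a path of $m$ links of weight $2mq$. For $i\ge1$, join the end of leg $u$ of $T_i$ to the end $y_u$ of leg $u$ of $T_0$ by a link of weight one. All links are bidirectional. Then $c(T_i)=q$ for $i\ge1$. Every node is within distance $2m+1$ of the center of $T_0$, so $\Delta\le6m$. We claim that
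\begin{equation}\label{cover}
\frac{q\tau}{16m}\le\Phi\le\frac{q\tau}{m}.
\end{equation}

Let $w$ list the trees of a minimum cover, so that $c(w)=q\tau$. A walk that avoids all centers stays among the legs of one element $u$. It then misses the tree of a set that covers $u$. A walk serving $w$ must therefore meet a center and also a different tree, which takes at least $m$ steps. This proves the upper bound.

Now let $w$ be any word. Call one of its sets light if it is a union of trees $T_i$, and heavy otherwise. Light sets have cut at least $q$, and heavy sets have cut at least $2mq$. If $w$ has $L_1$ light and $L_2$ heavy sets, then
\[
c(w)\ge q(\tau-1)\Big(\frac{L_1}{\tau-1}+2L_2\Big).
\]
Split $w$ into at most $L_1/(\tau-1)+2L_2+1$ blocks, each consisting of one heavy set or of at most $\tau-1$ light sets. For a light block, choose one tree in each of its sets. The corresponding $A_i$ all miss some element $u$, so these trees are within distance one of $y_u$. Hence every block can be served from any starting point in $\Delta+2(\tau-1)\le8m$ steps, and
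\[
\len(w)\le\frac{8m\,c(w)}{q(\tau-1)}+8m .
\]
Apply this to $w^j$, use $\len(w^j)\ge j\len(w)$, and let $j\to\infty$. The additive term disappears, and $\tau-1\ge\tau/2$ gives the lower bound in (\ref{cover}).

A constant-factor approximation of $\Phi$ therefore gives one of $\tau$. By Theorem \ref{thmmain}, both limits in the statement lie in $[\Phi/4,\Phi]$, which proves the second claim.
\end{proof}

\section{CONCLUSIONS}
This paper has measured superlinear convergence in communication rounds over links with finite rates. For every fixed strongly connected balanced digraph with integer weights, and in the regime (\ref{regime}), the best number of correct bits is $\Phi(\G)\,bk^2/d^2$ up to an asymptotic factor of four. The same sequences of cuts appear in both directions of the proof: they index the terms of the Newton step in the algorithm, and they order the entropy inequalities in the converse. The constant is exact on trees with equal links. The exact constant on general graphs, and the rate on unbalanced digraphs, remain open.

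\end{document}
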